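# The Erasure Cost of Tracking a Sparse System

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much information an adaptive filter must erase in order to track a sparse system. We assume independent white Gaussian regressors of length $n$, Gaussian noise of power $\sigma^2$, and at most $s$ nonzero taps, bounded by $a$ and moving with average $l_1$ speed at most $v$, where $n\ge\max\{16,2s\}$. We prove that every recursive filter whose worst-case mean square deviation (MSD) $D$ is below a small constant times $s\min\{a^2,\sigma^2\}$ obeys $J+D/\sigma^2\ge c\,n\sigma^2v^2/D^2$. Here the erasure rate $J$ is the information that the state holds about the newest sample. Memory and computation are unrestricted. A variant of online linearized Bregman iteration (OLBI) attains the bound up to a constant when $sa^2\le\sigma^2$ and $D$ lies between constant multiples of $(n/s)^{\epsilon}\sigma\sqrt{sav}$ and $\min\{sa^2,(n\sigma^4v^2)^{1/3}\}$, for any fixed $\epsilon>0$. The bound also limits what any change of regularizer in OLBI can achieve.**

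## I. Introduction

An adaptive filter predicts a desired signal $f_k$ from an input vector $x_k\in\mathbb R^n$. When the system relating the two changes, the filter has to discard old evidence as well as collect new evidence. A general recursive filter can be described as follows.

Initialize a state $z_1$. At each time step $k=1,2,\dots$

- Read the weights from the state, $w_k=F_k(z_k)$.
- Receive $x_k$ and a driving signal $y_k=f_k-\alpha w_k^Tx_k$.
- Update the state, $z_{k+1}=G_k(z_k,x_k,y_k)$.

The designer chooses $\alpha=0$, so that the desired signal drives the filter, or $\alpha=1$, so that the prediction error $e_k=f_k-w_k^Tx_k$ does.

The least-mean-square (LMS) algorithm [1] has this form, as do its sparse variants [2-4]. Hu and Chklovskii [2] observed that these variants differ in where they put the sparse prior. Zero-attracting filters [3, 4] put it in the loss and are biased. OLBI [2] puts it in the regularizer, which gives

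$$m_{k+1}=m_k+\delta e_kx_k,\qquad w_k=\operatorname{shrink}(m_k,\gamma),\tag{1}$$

where $\operatorname{shrink}(m,\gamma)=\operatorname{sgn}(m)(|m|-\gamma)_+$ componentwise. The state of (1) is a pure integrator. For a constant system and a large threshold, the approximate analysis of [2] gives zero bias and an MSD that depends on the number $s$ of nonzero taps but not on $n$. It is natural to ask whether some regularizer, or some other recursion that forgets as little, keeps this advantage when the support moves.

Here, we show that none does, and we find how much forgetting is required. For the Gaussian model of Section II, any filter with MSD $D\le c\,s\min\{a^2,\sigma^2\}$ and erasure rate $J$ satisfies

$$J+\frac{D}{\sigma^2}\ \ge\ c\,\frac{n\sigma^2v^2}{D^2}.\tag{2}$$

The right side is proportional to the full filter length, however sparse the system. We also construct a filter that matches (2) in the range (17) below, when the signal-to-noise ratio is at most 0 dB.

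Section II defines the erasure rate. Section III derives the new filter, and Section IV compares it with earlier algorithms and bounds. Section V contains the theorems and their proofs. Section VI works out an example, and Section VII concludes.

## II. Erasure Rate of an Adaptive Filter

Let $f_k=u_k^Tx_k+\varepsilon_k$, where all $x_k\sim\mathcal N(0,I_n)$ and $\varepsilon_k\sim\mathcal N(0,\sigma^2)$ are independent. The true weights form a deterministic sequence satisfying, for all $k$ and $K$,

$$\|u_k\|_0\le s,\qquad \|u_k\|_\infty\le a,\qquad \sum_{k<K}\|u_{k+1}-u_k\|_1\le vK.\tag{3}$$

Throughout, $n\ge16$, $1\le s\le n/2$ and $\sigma,a,v>0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

The state lies in any standard Borel space, and $z_1$ is independent of the signals. The maps $F_k,G_k$ are measurable, and $G_k$ may use fresh randomness. The filter may know $s,a,v,\sigma$. For a fixed sequence $u$, put

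$$D_k=E|w_k-u_k|^2,\qquad J_k=I(z_{k+1};x_k,y_k),$$

where $I$ is mutual information. The MSD and the erasure rate are the worst cases over (3):

$$D=\sup_u\limsup_{K\to\infty}\frac1K\sum_{k=1}^KD_k,\qquad J=\sup_u\,\inf_{k_0}\limsup_{K\to\infty}\frac1K\sum_{k=k_0}^KJ_k.$$

The infimum ignores start-up steps, in which a continuous state can have $J_k=\infty$. The name of $J$ is explained by a standard entropy balance.

**Proposition 1.** Let the updates $G_k$ be deterministic.

(a) If the state set is finite and $\alpha=0$, then $J$ is the worst-case long-run average of $H(z_k\mid z_{k+1},x_k,f_k)$, the information that an update destroys.

(b) Let $z_k\in\mathbb R^n$, and let $G_k(\cdot,x,y)$ be a $C^1$ diffeomorphism with bounded log-determinant. Suppose that $D<\infty$, that the differential entropy $h(z_2)$ is finite, and that $E|z_k|^2$ grows at most polynomially. Then

$$J\le\Lambda+\frac{\alpha D}{2\sigma^2},\tag{4}$$

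where $\Lambda$ is the worst-case long-run average of the volume contraction $\Lambda_k=-E\log|\det\partial_zG_k|$.

**Proof.** In (a), $z_k$ is independent of $(x_k,f_k)$. Hence $J_k=H(z_{k+1})-H(z_k)+H(z_k\mid z_{k+1},x_k,f_k)$, and the bounded entropies telescope.

In (b), a change of variables at fixed $(x_k,y_k)$ gives

$$J_k=h(z_{k+1})-h(z_k)+I(z_k;x_k,y_k)+\Lambda_k.$$

The information term is zero for $\alpha=0$. For $\alpha=1$ it is at most the mean relative entropy of $(x_k,e_k)$ given $z_k$ with respect to $(x_k,\varepsilon_k)$, which equals $D_k/(2\sigma^2)$. All entropies are finite by induction, and the moment bound gives $h(z_K)\le O(\log K)$. Averaging proves (4). ∎

The quantity in (a) is the one charged by Landauer's principle [5]. For $\alpha=0$, $J_k$ is also the nonpredictive information that Still et al. [6] identify with dissipated work.

## III. Derivation of a Low-Erasure Iteration

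By (4), we want a filter that confines the states of the inactive taps while contracting volume as little as possible. We start from (1), replace $x_kx_k^T$ by its known mean $I_n$, and move the step size into the readout. We then add an attractor that is weak near zero and steep near the threshold.

We choose a tangent attractor. It is suggested by the squared-cosine density, which minimizes Fisher information on an interval [7] and whose logarithmic derivative is a tangent.

Rescale the signals so that $\sigma=1$. Given a target MSD $D_0$, a parameter $p\ge1$ and a small absolute constant $c_0$, set

$$\lambda=\frac{c_0}{p},\quad \theta=\sqrt{\frac{D_0}{s}},\quad \nu=\frac{v}{\lambda D_0},\quad \delta=\lambda(\nu^2+\theta^2),\quad \gamma=\frac{\arctan(\theta/\nu)}{\lambda\nu}.\tag{5}$$

Write $\operatorname{clip}(m,\gamma)=m-\operatorname{shrink}(m,\gamma)$.

**Algorithm 1** Low-erasure iteration

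**initialize:** $m_1=0$ and $w_1=0$.

**for** $k=1,2,\dots$ **do**

$$m_{k+1}=m_k+f_kx_k-w_k-\nu\tan\big(\lambda\nu\operatorname{clip}(m_k,\gamma)\big),$$

$$w_{k+1}=\delta\operatorname{shrink}(m_{k+1},\gamma).$$

**end for**

This filter has $\alpha=0$. It stores $n$ numbers and uses $O(n)$ operations per sample.

## IV. Comparison with Other Sparse LMS Algorithms

In the online convex optimization framework of [2], the squared-error loss and a regularizer $\Psi$ give the weights $\operatorname{argmin}_w\{\Psi(w)-m_k^Tw\}$, with $m_k$ as in (1). All such filters are the case $\mu=0$ of

$$m_1=0,\qquad m_{k+1}=(1-\mu)m_k+\delta e_kx_k,\qquad w_k=F_k(m_k),\tag{6}$$

where $\delta>0$ and $\mu\in[0,1/2]$ is a leak. Since $F_k$ is arbitrary, the regularizer may be nonconvex, nonseparable or time-varying.

Proposition 1(b) applies to (6) whenever $D<\infty$. The pair $(x_1,e_1)$ is nondegenerate Gaussian, so $h(m_2)\ge h(x_1\mid e_1)+nE\log|\delta e_1|>-\infty$. The identity $E|e_kx_k|^2=n\sigma^2+(n+2)D_k$ gives polynomial growth of $E|m_k|^2$. Finally, $\Lambda=-n\log(1-\mu)\le2n\mu$. This proves the first two rows of Table I.

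Table I. Upper bounds on the erasure rate

| Filter | Bound on $J$ |
|---|---|
| LMS, OLBI, any other regularizer | $D/(2\sigma^2)$ |
| The same with leak $\mu$ | $2n\mu+D/(2\sigma^2)$ |
| Algorithm 1, under the conditions of Theorem 2 | $C(pn\sigma^2v^2/D_0^2+D_0/\sigma^2)$ |

Thus an integrator erases only by making prediction errors, at a cost of at least $2\sigma^2$ per nat. A leak or an attractor can erase without paying this cost.

Several earlier results are related. Tracking guarantees that exploit sparsity, with no account of erasure, are known for $p$-norm LMS [8]. Jacobsen and Cutkosky [9] proved dynamic regret lower bounds for learners that use only a gradient sum, and Mhaisen and Iosifidis [10] restore tracking by pruning that sum. The lower bounds of [9] concern adversarial linear losses in one dimension and odd, monotone readouts.

The closest lower bounds in high dimension restrict memory or communication [11-13]; see [14] for tracking with a bit budget. From [11-13] we borrow the idea of dividing an information budget among independent coordinates. Those bounds charge for stored or transmitted bits, so they do not restrict real-valued filters such as (6). A filter with $B$ bits of memory has $J\le B\log2$, but small $J$ puts no limit on memory.

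On the thermodynamic side, [6] relates dissipation to information without determining how much a given accuracy requires. The Landauer costs of particular algorithms for simple linear regression are computed in [15]. We know of no earlier bound on the least erasure needed to track a sparse linear system.

## V. Tracking Analysis

### A. Lower bound for every filter

**Theorem 1.** There is an absolute constant $c>0$ such that, in the model of Section II, every filter with $D\le c\,s\min\{a^2,\sigma^2\}$ satisfies (2). If $D=0$, this means $J=\infty$.

**Proof.** We hide one tap and compare the filter with a reference process in which that tap is replaced by noise. The reference is not an actual run of the filter, so $J$ does not control it directly. We prune it until it is dominated by actual runs.

*Step 1: Reduction to one block.* Let $0<b\le\sigma/12$. Run the filter for $T$ steps, from any state distribution, with true weights $b1_S$. Compute $D_k$ and $J_k$ for each fixed $S$. Let $\hat D,\hat J$ be their averages over the $T$ steps and over all supports $S$ of size $s$. We claim that

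$$\hat D<\frac{sb^2}{32}\quad\Longrightarrow\quad T\ge2\ \text{ and }\ \hat J+\frac{sb^2}{\sigma^2}\ge\frac{c\,n\sigma^2}{b^2T^2}.\tag{7}$$

To deduce the theorem, take $b\le\min\{a,\sigma/12\}$ with $sb^2>64D$, and let $T=\lceil2sb/v\rceil$. Every concatenation of such blocks satisfies (3). If $T\ge2$, then $T\le4sb/v$. So the conclusion of (7) implies $\hat J\ge J_0$, where

$$J_0=\frac{c\,n\sigma^2v^2}{(sb^2)^2}-\frac{sb^2}{\sigma^2}.$$

Suppose that $J_0>2J$. By (7), we can choose the supports one after another so that the average of $32D_k/(sb^2)+J_k/J_0$ over each block is at least 1. This gives $1\le32D/(sb^2)+J/J_0<1$, a contradiction. Hence $J_0\le2J$, and letting $sb^2\downarrow64D$ proves (2).

It remains to prove (7). Assume its hypothesis, and number the steps of the block $1,\dots,T$.

*Step 2: The pruned reference.* Rescale so that $\sigma^2+b^2=1$, and write $\rho$ for the rescaled $b$. Then $\rho\le1/12$.

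Draw $S=S_0\cup\{i\}$, where $S_0$ is uniform of size $s-1$ and $i$ is uniform among the other $N=n-s+1$ indices. Fix $S_0$ for now. Sums over $i$ run over these $N$ indices, and a bar or "avg" denotes their average. Put

$$u^0=\rho1_{S_0},\qquad \eta=f-(u^0)^Tx,\qquad \xi=\alpha F_k(z)-u^0,$$

so that $y=\eta-\xi^Tx$. Step $k$ is described by the tuple $(z,x,\eta,z')$, where $z'$ is the new state.

Let $\mathcal N_d$ be the standard Gaussian measure on $\mathbb R^d$. For a measure $Q$ on states, let $Q\mathsf K$ be the measure on tuples in which $z\sim Q$, $(x,\eta)\sim\mathcal N_{n+1}$ independently of $z$, and $z'$ is produced by $G_k$.

Let $L_\rho$ be the density, with respect to $\mathcal N_2$, of two standard normals with correlation $\rho$. Put $L^i=L_\rho(\eta,x_i)$. When the support is $S_0\cup\{i\}$, let $P_k^i$ be the law of $z_k$. The tuple then has law $L^i\cdot P_k^i\mathsf K$. The average of these laws is

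$$\Pi_k=\tilde L\cdot\bar P_k\mathsf K,\qquad \tilde L=\sum_i\pi_i(z)L^i>0,$$

where the weights $\pi_i=N^{-1}dP_k^i/d\bar P_k$ sum to one.

Start from $Q_1=\bar P_1$. Given $Q_k=r_k\bar P_k$, define

$$\Omega_k=\{r_k(z)\le2\tilde L\},\qquad B_k=1_{\Omega_k}\cdot Q_k\mathsf K=R_k\Pi_k,\qquad R_k=1_{\Omega_k}r_k/\tilde L.$$

Let $Q_{k+1}$ be the $z'$-marginal of $B_k$. Then $R_k\le2$ and $r_{k+1}=E_{\Pi_k}[R_k\mid z']\le2$. All these measures have mass at most 1.

Let $\Delta_{k,i}$ be the total variation norm of the $z'$-marginal of the signed measure $(L^i-1)B_k$, and put

$$\Delta=\sum_{k<T}\operatorname{avg}\Delta_{k,i}.$$

*Step 3: Accuracy forces $\Delta$ to be large.* Prune the actual runs on the same sets. That is, let $Q_1^i=Q_1$, and let $Q_{k+1}^i$ be the $z'$-marginal of $1_{\Omega_k}L^i\cdot Q_k^i\mathsf K$. Then $Q_k^i\le P_k^i$. A sub-Markov kernel contracts total variation, so

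$$\|Q_{k+1}^i-Q_{k+1}\|\le\|Q_k^i-Q_k\|+\Delta_{k,i}.$$

Therefore $\operatorname{avg}\|Q_k^i-Q_k\|\le\Delta$ for $k\le T$.

At step $k$ the reference loses mass at least $2\Pi_k(\Omega_k^c)$. The pruned runs lose at most $\Pi_k(\Omega_k^c)$ on average. Hence

$$1-\|Q_k\|\ge2\big(1-\operatorname{avg}\|Q_k^i\|\big)\ge2\big(1-\|Q_k\|-\Delta\big),$$

which gives $\|Q_k\|\ge1-2\Delta$.

In any actual run, at most $1+4|w-u|^2/\rho^2$ indices outside $S_0$ have $w_i>\rho/2$. Using $Q_k\le2\bar P_k$ and $N\ge\max\{8,s\}$, we get

$$\operatorname{avg}P_k^i(w_i\le\rho/2)\ge1-3\Delta-2\operatorname{avg}\bar P_k(w_i>\rho/2)\ge\frac34-3\Delta-\frac{8\bar D_k}{s\rho^2}.$$

Now average over $S_0$ and $k$. Since $i$ is a uniform element of $S$, the left side becomes at most $4\hat D/(s\rho^2)$. The hypothesis of (7) then yields

$$E_{S_0}\Delta>1/8.\tag{8}$$

In particular $T\ge2$. From now on we may assume $\hat J<\infty$.

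*Step 4: The reference erases little.* Let $\psi(r,r')=r\log(r/r')-r+r'$. For two measures of equal mass, the relative entropy KL is the integral of $\psi$ applied to their densities. Define

$$\kappa_k=\mathrm{KL}\big(B_k^{z',x,y}\,\big\|\,Q_{k+1}\otimes\mathcal N_{n+1}\big),\qquad \tilde\kappa_k=\mathrm{KL}\big(\Pi_k^{z',x,y}\,\big\|\,\bar P_{k+1}\otimes\mathcal N_{n+1}\big),$$

where superscripts denote marginals.

In an actual run, $y$ given $(z,x)$ is normal with mean $(u-\alpha w)^Tx$ and variance $1-\rho^2$. Convexity and the chain rule give

$$\tilde\kappa_k\le\bar J_k+\tfrac12\operatorname{avg}E|u-\alpha w|^2+\rho^2\le\bar J_k+\bar D_k+2s\rho^2.\tag{9}$$

Next, put $U_k=E_{\Pi_k}\psi(R_k,r_{k+1})$ and $W_k=\int r_k\log r_k\,d\bar P_k$. Then $U_k=E_{\Pi_k}[R_k\log R_k]-W_{k+1}$. Pruning removes only tuples on which $\log(r_k/\tilde L)>0$. Thus

$$E_{\Pi_k}[R_k\log R_k]\le W_k-\int\log\tilde L\;d(Q_k\mathsf K)\le W_k+\rho^2.$$

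The last step uses convexity of $-\log$ and

$$-\int\log L_\rho\,d\mathcal N_2=\frac{\rho^2}{1-\rho^2}+\frac12\log(1-\rho^2)\le\rho^2.$$

Since $W_1=0$ and $W_T\ge-1$, we obtain

$$\sum_{k<T}U_k\le1+T\rho^2.\tag{10}$$

For $r,r'\in[0,2]$ and $t\ge0$, we have

$$\psi(rt,r')=t\psi(r,r')+r\psi(t,1)+(r-r')(t-1)\le5t\psi(r,r')+10\psi(t,1).$$

To check the inequality, use $\psi(r,r')\ge(r-r')^2/(2\max\{r,r'\})$. The cross term is at most $4t\psi(r,r')+2\psi(t,1)$ when $t\in[1/2,2]$, and at most $8\psi(t,1)$ otherwise.

Apply this with $r=E_{\Pi_k}[R_k\mid z',x,y]$, with $r'=r_{k+1}$, and with $t$ the density ratio that defines $\tilde\kappa_k$. Integrating against $\bar P_{k+1}\otimes\mathcal N_{n+1}$ and using Jensen's inequality gives

$$\kappa_k\le5U_k+10\tilde\kappa_k.\tag{11}$$

*Step 5: Little erasure makes $\Delta$ small.* Let $d_k=E_{\Pi_k}|\xi|^2\le2\bar D_k+2s\rho^2$. We show that

$$\operatorname{avg}\Delta_{k,i}\le C\rho\sqrt{(\kappa_k+d_k+\rho^2)/N}.\tag{12}$$

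Drop the index $k$. Choose functions $g_i(z')\in[-1,1]$ with $\Delta_i=\int g_i(L^i-1)\,dB$, and write

$$L^i-1=\rho\eta x_i+M_\rho(\eta,x_i).$$

The linear terms sum to $\rho\sqrt N\int\eta X\,dB$, where $X=N^{-1/2}\sum_ig_i(z')x_i$. For fixed $z'$, under $\mathcal N_{n+1}$, the variable $X$ is centered normal with variance at most 1 and is independent of $y$. Hence $Ee^{X^2/4}\le\sqrt2$, and $Ee^{tyX}\le e^{t^2}$ for $0<t\le1/2$. The variational inequality for relative entropy gives

$$\int X^2dB\le4\kappa+2,\qquad \int yX\,dB\le\kappa/t+t.$$

Since $B\le2\Pi$, we also have $\int\eta^2dB\le2$ and $\int(\xi^Tx)^2dB\le2d$.

If $\kappa>1/4$, Cauchy–Schwarz gives $\int\eta X\,dB\le\sqrt{24\kappa}$. Otherwise, write $\eta=y+\xi^Tx$ and optimize $t$ to get $\int\eta X\,dB\le2\sqrt\kappa+\sqrt{6d}$. So the linear terms contribute at most $C\rho\sqrt{N(\kappa+d)}$.

For the remainders we use two facts about the orthonormal Hermite polynomials $\mathrm{He}_l$ [16]. Mehler's formula states that $L_\rho(\eta,x)=\sum_{l\ge0}\rho^l\,\mathrm{He}_l(\eta)\mathrm{He}_l(x)$. Hypercontractivity gives $\|\mathrm{He}_l\|_{L^4(\mathcal N_1)}\le3^{l/2}$.

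Extend the tuple by $\eta'=\eta/2+(\sqrt3/2)Z$, with an independent $Z\sim\mathcal N_1$. The two facts give

$$M_\rho(\eta,x_i)=E_ZM_{2\rho}(\eta',x_i),\qquad \|M_{2\rho}\|_{L^4(\mathcal N_2)}\le\sum_{l\ge2}(6\rho)^l\le72\rho^2.$$

Let $\kappa^i=\mathrm{KL}(B^{z',\eta',x_i}\,\|\,B^{z',\eta'}\otimes\mathcal N_1)$. Relative entropy with respect to a product measure is superadditive. Together with the chain rule, this yields

$$\sum_i\kappa^i\le\mathrm{KL}\big(B^{z',\eta',x}\,\big\|\,B^{z'}\otimes\mathcal N(0,\tfrac34)\otimes\mathcal N_n\big)\le\kappa+\int\frac{\eta^2}{6}\,dB\le\kappa+1.$$

The function $g_i(z')M_{2\rho}(\eta',x_i)$ integrates to zero under $B^{z',\eta'}\otimes\mathcal N_1$. Its $L^2$ norm is at most $C\rho^2$ both under that measure and under $B$. Indeed, in either case the marginal of $(\eta',x_i)$ is at most twice a mixture of $\mathcal N_2$ and $L_{\rho/2}\mathcal N_2$, and $\|L_{\rho/2}\|_{L^2(\mathcal N_2)}\le2$.

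For measures $P,P'$ of equal mass, Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give

$$\Big|\int\phi\,d(P-P')\Big|\le\sqrt{\mathrm{KL}(P\|P')}\,\big(\|\phi\|_{L^2(P)}+\|\phi\|_{L^2(P')}\big).$$

The remainders therefore contribute at most $C\rho^2\sum_i\sqrt{\kappa^i}\le C\rho\sqrt{N(\kappa+\rho^2)}$. This proves (12).

*Step 6: Combining the estimates.* Sum (12) over $k$, average over $S_0$, and apply Cauchy–Schwarz. By (8)–(11), $N\ge n/2$ and $\hat D\le s\rho^2$,

$$\frac1{64}\le C\,\frac{\rho^2T}{n}\big(1+T\hat J+Ts\rho^2\big).$$

Let $Y=\rho^2T^2(\hat J+s\rho^2)/n$. Then $\rho^2T/n\le\sqrt Y$, so the right side is at most $C(\sqrt Y+Y)$. Hence $Y\ge c$. Since $\rho\le b/\sigma$, this proves (7). ∎

Substituting the bounds of Table I gives the limit on changing the regularizer.

**Corollary 1.** Every filter (6) with $D\le c\,s\min\{a^2,\sigma^2\}$ satisfies $n\mu+D/\sigma^2\ge c\,n\sigma^2v^2/D^2$. In particular, every filter (6) with $\mu=0$ has

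$$D\ge c\min\{sa^2,\ s\sigma^2,\ (n\sigma^4v^2)^{1/3}\}.$$

### B. Performance of the low-erasure iteration

**Theorem 2.** There are absolute constants $c_0,C_0,C$ with the following property. Let $sa^2\le\sigma^2$, $p\ge1$, and

$$C_0\,p\,(n/s)^{1/p}\sigma\sqrt{sav}\le D_0\le sa^2.$$

Then Algorithm 1 has $D\le CD_0$ and $J\le C\big(pn\sigma^2v^2/D_0^2+D_0/\sigma^2\big)$.

**Proof.** Take $\sigma=1$. We choose $c_0\le1/48$ small, and then $C_0$ large. Since $D_0\le sa^2$, we have $\nu^2/\theta^2\le p^2(sav)^2/(c_0^2D_0^4)$. The hypothesis therefore gives

$$\nu\le\theta\le a\le1,\qquad (p+2)\nu^2/\theta^2\le(s/n)^{2/(p+2)},\qquad p\,sav\le D_0^2.\tag{13}$$

Define $\varphi(m)=\nu\tan(\lambda\nu\operatorname{clip}(m,\gamma))+\delta\operatorname{shrink}(m,\gamma)$. By (5), this odd $C^1$ function satisfies

$$\varphi'=\lambda\big(\nu^2+\min\{\varphi^2,\theta^2\}\big)\le\delta\le2\lambda\theta^2\le1/2.$$

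Each coordinate of the filter obeys

$$m'=m+u-\varphi(m)+\zeta,\qquad w=\operatorname{shrink}(\varphi(m),\theta),$$

where $u=u_{k,i}$ and $\zeta=f_kx_{k,i}-u_{k,i}$. The noise $\zeta$ is centered and independent of the past, and $E\zeta^2\le3$. Moreover $E(1+\zeta^2)e^{|\zeta|/8}\le C$, because $|\zeta|\le1+(f_k^2+x_{k,i}^2)/2$ and $\operatorname{Var}f_k\le2$.

*Step 1: The state is bounded.* Let $m_a=\varphi^{-1}(a)\in[\gamma,\gamma+a/\delta]$, and let $r(m)=(|m|-m_a)_+$. The map $m-\varphi(m)$ is odd and increasing, with slope $1-\delta$ beyond $m_a$. Hence $r(m+u-\varphi(m))\le(1-\delta)r(m)$.

The derivative of $r^2$ is 2-Lipschitz, so $Er(m')^2\le(1-\delta)Er(m)^2+3$. Thus $Er^2\le3/\delta$ at all times. With $M=\sup_{k,i}E|m_{k,i}|$, (5) and (13) give

$$vM\le v\Big(\gamma+\frac a\delta+\sqrt{\frac3\delta}\Big)\le\frac{4v}{\lambda\nu}+\frac{va}{\lambda\theta^2}\le CD_0.\tag{14}$$

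*Step 2: Drift of two potentials.* For $j\in\{0,p\}$, let $\chi(t)=\min\{1,|t|/\theta\}^j$, with $\chi\equiv1$ for $j=0$. Define $V\ge0$ by $V(0)=0$ and $V'=\varphi\chi(\varphi)$. Then $0\le V''\le(j+1)\chi(\varphi)\varphi'$ almost everywhere. Taylor's formula gives

$$\Gamma:=E\big[V(m')-V(m)-u(m'-m)\mid m\big]=-(\varphi\chi(\varphi)-u)(\varphi-u)+\mathcal R,$$

where $\mathcal R\le\frac12E[(m'-m)^2\sup V''\mid m]$ and the supremum is over the segment from $m$ to $m'$.

Suppose first that $u\ne0$. Use $|\varphi\chi(\varphi)-\varphi|\le\theta$ and $V''\le4c_0\theta^2$ to get

$$\Gamma\le-\tfrac12(\varphi-u)^2+\tfrac12\theta^2+2c_0\theta^2\big(3+(\varphi-u)^2\big)\le-\tfrac14(\varphi-u)^2+\theta^2.$$

Now let $u=0$, and put $A=\sqrt{\varphi^2+\nu^2}$. Then $|A'|\le\varphi'\le\lambda\min\{A^2,2\}\le2\lambda A$. A point of the segment has the form $m-t\varphi(m)+t\zeta$ with $t\in[0,1]$, and $|m-t\varphi(m)|\le|m|$. So $A$ is at most $A(m)e^{2\lambda|\zeta|}$ on the segment. Writing $A=A(m)$, we get

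$$\sup V''\le2c_0\,\chi(A)\min\{A^2,2\}\,e^{|\zeta|/8}.$$

Also $(\zeta-\varphi)^2\min\{A^2,2\}\le(2\zeta^2+4)A^2$. Thus $\mathcal R\le A^2\chi(A)/8$ when $c_0$ is small enough.

If $\varphi^2\ge(j+1)\nu^2$, then

$$A^2\chi(A)\le\Big(1+\frac1{j+1}\Big)^{1+j/2}\varphi^2\chi(\varphi)\le3\varphi^2\chi(\varphi).$$

Otherwise $A^2\chi(A)\le\beta_j:=\theta^2\big((j+2)\nu^2/\theta^2\big)^{1+j/2}$. In both cases,

$$\Gamma\le-\tfrac12\varphi^2\chi(\varphi)+\beta_j.\tag{15}$$

Here $\beta_0=2\nu^2$, and $\beta_p\le\theta^2s/n$ by (13).

*Step 3: Summation.* For each coordinate, summation by parts and $V\ge0$ give

$$\sum_{k\le K}E\Gamma_{k,i}\ge-M\Big(a+\sum_{k<K}|u_{k+1,i}-u_{k,i}|\Big).$$

Sum over $i$ and use (3), (14), the two drift bounds and $s\theta^2=D_0$. With $\varphi_{k,i}=\varphi(m_{k,i})$, we obtain

$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}E\Big[\sum_{i:u_{k,i}\ne0}(\varphi_{k,i}-u_{k,i})^2+\sum_{i:u_{k,i}=0}\varphi_{k,i}^2\chi(\varphi_{k,i})\Big]\le C(D_0+n\beta_j).\tag{16}$$

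Take $j=p$, so that $n\beta_p\le D_0$. An inactive tap has $w^2\le\varphi^2\chi(\varphi)$, and an active tap has $(w-u)^2\le2(\varphi-u)^2+2\theta^2$. Hence $D\le CD_0$.

Finally, Proposition 1(b) applies. The second moments are bounded by Step 1, $h(f_1x_1)$ is finite as in Section IV, and the Jacobian is diagonal with entries $1-\varphi'\in[1/2,1]$. Moreover,

$$\Lambda_k\le2\sum_iE\varphi'(m_{k,i})\le2\lambda\Big(n\nu^2+s\theta^2+\sum_{i:u_{k,i}=0}E\varphi_{k,i}^2\Big).$$

By (16) with $j=0$, we conclude that $J\le C\lambda(n\nu^2+D_0)\le C(pnv^2/D_0^2+D_0)$. ∎

### C. Optimal erasure rate

Let $J^*(D)$ be the infimum of the erasure rate over all filters with MSD at most $D$.

**Theorem 3.** Let $sa^2\le\sigma^2$, $p\ge1$, and

$$C\,p\,(n/s)^{1/p}\sigma\sqrt{sav}\ \le\ D\ \le\ c\min\{sa^2,\ (n\sigma^4v^2)^{1/3}\}.\tag{17}$$

Then

$$c\,\frac{n\sigma^2v^2}{D^2}\le J^*(D)\le Cp\,\frac{n\sigma^2v^2}{D^2}.$$

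**Proof.** Inequality (2) remains true when the actual MSD is replaced by the upper bound $D$. The upper limit in (17) makes $D/\sigma^2$ at most half of the right side of (2), which gives the lower bound. For the upper bound, apply Theorem 2 with $D_0=D/C$. ∎

For fixed $p$, the two bounds agree up to a constant. With $p=\log(en/s)$, the lower limit in (17) is of order $\log(en/s)\,\sigma\sqrt{sav}$, and the bounds differ by one logarithm.

## VI. An Example

Let $sa^2=\sigma^2$ and $v=2sa/T$, so that the whole support may be replaced every $T$ samples. We ask for an MSD equal to a small fixed fraction of $sa^2$. Theorem 3 gives

$$c\,\frac{ns}{T^2}\le J^*\le Cp\,\frac{ns}{T^2}\qquad\text{for}\qquad Cp^2s\,(n/s)^{2/p}\le T\le\sqrt{ns}.$$

Describing the new supports takes only $(s/T)\log(en/s)$ nats per sample. For $s=1$, $T=n^{1/4}$ and large $n$, this rate tends to zero, while the least erasure rate is of order $\sqrt n$. The cost of tracking can therefore far exceed the information in the system being tracked.

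By Corollary 1, OLBI and all its relatives with other regularizers reach this accuracy only if $T\ge c\sqrt{ns}$. When $T$ is a sufficiently small multiple of $\sqrt{ns}$, a filter (6) needs a leak $\mu\ge cs/T^2$. Algorithm 1 reaches the same accuracy as soon as $T\ge Cs\log^2(en/s)$.

## VII. Conclusion

For independent white Gaussian regressors, we proved a tradeoff between erasure and tracking error that covers recursive filters of any form. A variant of OLBI attains it in the range (17), up to a factor of order $p$. The integrator in OLBI allows erasure only through prediction errors. As a result, no regularizer preserves its length-independent accuracy once the support moves.

We have not determined $J^*$ outside (17), or for $sa^2>\sigma^2$, where we prove only the lower bound. It also remains open whether the factor $p$ is necessary, and whether the same law holds for colored inputs and tapped delay lines.
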